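# Short strongly orthogonal decompositions of tensors are hard to find, even approximately

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongly orthogonal rank of a tensor is the least number of nonzero entries that can be reached by an orthogonal change of basis in each mode. Computing it has been suspected to be NP-hard, and $l_1$-norm minimization has been proposed as a heuristic for finding short decompositions. We prove that, for $n\times\cdots\times n$ tensors of any fixed order $k\ge 3$, both the strongly orthogonal rank and the optimal value of the $l_1$-norm problem are NP-hard to approximate within a factor $n^{c_0k}$, where $c_0>0$ is an absolute constant. The same holds for the least number of nonzero entries under arbitrary invertible changes of basis. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factors for the two orthogonal problems improve to $n^{(k-2)/4-\epsilon}$ and $n^{(k-2)/8-\epsilon}$. Under this assumption, no polynomial time algorithm can distinguish tensors of strongly orthogonal rank at most $n^{(3k+2)/4+\epsilon}$ from tensors that need more than $n^{k-\epsilon}$ terms, even when a small constant relative error, depending only on $k$, is allowed. Thus, in the worst case, the trivial decomposition with $n^k$ terms is almost the shortest one that can be found, even when a polynomially shorter one exists.

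**Keywords** Strongly orthogonal rank · Sparse core tensor · $l_1$-norm minimization · Hardness of approximation · Mutually unbiased bases

**Mathematics Subject Classification** 15A69 · 68Q17 · 90C26 · 90C60

## 1 Introduction

The singular value decomposition finds orthonormal bases in which a matrix has as few nonzero entries as possible. The same question can be asked for a tensor of order $k$. Each choice of orthonormal bases in the $k$ modes writes the tensor as a sum of rank one terms, one for each nonzero coordinate. Such a sum is a *strongly orthogonal decomposition*, the number of terms is its *length*, and the least length is the *strongly orthogonal rank*. These notions go back to Franc [8] and were developed by Leibovici and Sabatier [16] and Kolda [15]. See [18] for recent work on related decompositions.

Kolda [15] studied a greedy method for computing such decompositions. Hu [14] showed that the strongly orthogonal rank is the minimum of an $l_0$-norm over a product of orthogonal groups. He replaced the $l_0$-norm by the $l_1$-norm and designed an augmented Lagrangian method for the resulting problem. He noted that the complexity of the original problem was unknown and suspected that it is NP-hard, so he aimed at decompositions that are as short as possible. He also asked for efficient methods for tensors of large strongly orthogonal rank [14, Sects. 1 and 6].

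NP-hardness alone would leave that aim intact, since an efficient method might still come close to the optimal length. The real question is how short a decomposition can be found in polynomial time. An $n\times\cdots\times n$ tensor has a trivial decomposition of length at most $n^k$, and the higher order singular value decomposition [6] is within a factor $n^{k-1}$ of the optimum (cf. Sect. 2.1). We show that a loss of $n^{\Omega(k)}$ cannot be avoided unless $\mathrm P=\mathrm{NP}$.

Earlier hardness results concern neighboring problems. Tensor rank and best rank one approximation are NP-hard [12,13], and tensor rank is hard to approximate within a constant factor slightly above one [3,20]. The closest work that we know is that of Baraskar, Dewan, Saha and Sinha [1]. Given a polynomial with $s$ monomials, they prove that the least number of monomials after an invertible affine substitution is NP-hard to approximate within $s^{1/3-\epsilon}$. There the degree is allowed to grow with the number of variables, whereas we consider a fixed order and a separate change of basis in each mode. NP-hardness is also known for some problems of choosing local bases or product states of many-qubit systems [9,11]. To our knowledge, even the NP-hardness of computing the strongly orthogonal rank exactly had not been established.

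This article makes two contributions. Both hold for every fixed order $k\ge3$.

(1) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix a small $\epsilon>0$. Given a tensor of strongly orthogonal rank at most $n^{(3k+2)/4+\epsilon}$, no polynomial time algorithm can always find a decomposition of length $n^{k-\epsilon}$, even with a small constant relative error depending only on $k$. For $k=3$ the two lengths are $n^{2.75+\epsilon}$ and $n^{3-\epsilon}$. The rank cannot be approximated within $n^{(k-2)/4-\epsilon}$, and the value of the $l_1$-norm problem cannot be approximated within $n^{(k-2)/8-\epsilon}$ (Theorem 4.2 and Corollary 4.5).

(2) Under deterministic reductions, both quantities are NP-hard to approximate within $n^{c_0k}$ for an absolute constant $c_0>0$. So is the sparsest core under arbitrary invertible factor matrices (Theorem 5.2). In particular, the suspicion in [14] is correct.

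The main difficulty is that the bases vary continuously. Even a change of basis with many nonzero entries per row may cost less than the gap that we want to prove, so good bases cannot be forced to lie near a finite set. Instead, we color the whole unit sphere of $\mathbb R^d$ with three colors. We then construct a random $d\times d$ matrix $G$ and three orthonormal bases with two properties. If two different ones of these bases are used on the two sides, then $G$ has only $d^{3/2}$ nonzero entries. If $\mathbf x$ and $\mathbf y$ are *any* unit vectors of the same color, then $\mathbf x^{\mathsf T}G\mathbf y$ is bounded away from zero with constant probability. A constraint of graph 3-coloring thus becomes a gap of order $\sqrt d$ in sparsity, and $d$ may be much larger than the graph.

Section 2 collects the preliminaries. Section 3 constructs the matrix $G$ and the coloring. The randomized reduction is given in Sect. 4 and the deterministic one in Sect. 5. Section 6 concludes. Two auxiliary lemmas are proved in the appendices.

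## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_3$ for the integers modulo 3. For a vector, matrix or tensor, $\|\cdot\|$ is the Euclidean (Hilbert–Schmidt) norm, $\|\cdot\|_q$ is the entrywise $l_q$-norm, and $\|\cdot\|_0$ is the number of nonzero entries. Input tensors are given by the full list of their integer entries. To approximate a quantity within a factor $\alpha$ is to return a number between it and $\alpha$ times it.

### 2.1 Strongly orthogonal decompositions

Let $\mathcal A\in\otimes^k\mathbb R^n$, and let $\mathbb U=(U^{(1)},\dots,U^{(k)})$ be a tuple of $n\times n$ matrices. Let $\mathbf u^{(q)}_r$ be row $r$ of $U^{(q)}$. The tensor $\mathbb U\cdot\mathcal A$ has entries

$$(\mathbb U\cdot\mathcal A)_{r_1\dots r_k}=\langle\mathcal A,\mathbf u^{(1)}_{r_1}\otimes\cdots\otimes\mathbf u^{(k)}_{r_k}\rangle .$$

If all the matrices lie in the orthogonal group $\mathbb O(n)$, then $\|\mathbb U\cdot\mathcal A\|=\|\mathcal A\|$.

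A rank one decomposition is strongly orthogonal if its terms are mutually orthogonal and, in each mode, any two of its component vectors are parallel or orthogonal. By [14, Proposition 2.1], the least length of such a decomposition is

$$\operatorname{rank}_{\rm SO}(\mathcal A)=\min_{\mathbb U\in\mathbb O(n)^k}\|\mathbb U\cdot\mathcal A\|_0 .\tag{1}$$

We also consider

$$\operatorname{val}_1(\mathcal A):=\min_{\mathbb U\in\mathbb O(n)^k}\|\mathbb U\cdot\mathcal A\|_1,\qquad \operatorname{sp}(\mathcal A):=\min_{\mathbb U\in\mathrm{GL}(n,\mathbb R)^k}\|\mathbb U\cdot\mathcal A\|_0 .$$

The first is the value of the surrogate problem [14, (12)]. The definitions and the Cauchy–Schwarz inequality give

$$\operatorname{sp}(\mathcal A)\le\operatorname{rank}_{\rm SO}(\mathcal A),\qquad \operatorname{val}_1(\mathcal A)\le\sqrt{\operatorname{rank}_{\rm SO}(\mathcal A)}\,\|\mathcal A\|.\tag{2}$$

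If $m_1,\dots,m_k$ are the ranks of the mode flattenings, then $\operatorname{sp}(\mathcal A)\ge\max_q m_q$. The higher order singular value decomposition has length at most $\prod_q m_q$, so it is within a factor $n^{k-1}$ of the optimum.

### 2.2 Link systems

A *link system* of size $\nu$ consists of a nonempty set $L\subseteq[\nu]\times[\nu]$ of *links* and, for each $(u,v)\in L$, a *forbidden set* $F_{uv}\subset\mathbb Z_3$ equal to $\{0\}$ or $\{1,2\}$. An *assignment* gives a value $a_u\in\mathbb Z_3$ to each left variable $u$ and a value $b_v\in\mathbb Z_3$ to each right variable $v$. It *violates* the link $(u,v)$ if $a_u-b_v\in F_{uv}$. The system is *satisfiable* if some assignment violates no link.

**Lemma 2.1** *There is an absolute constant $\gamma\in(0,1)$ such that it is NP-hard to distinguish satisfiable link systems from those in which every assignment violates at least $\gamma|L|$ links.*

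*Proof* Petrank [17] proved that, for some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $2\gamma$ of the edges monochromatic. Take the edges as left variables and the vertices as right variables, and add unused variables to make the two numbers equal. For each edge $e$ with ends $v,v'$, create two links, with $F_{ev}=\{1,2\}$ and $F_{ev'}=\{0\}$. They require $a_e=b_v$ and $a_e\ne b_{v'}$. Some value of $a_e$ satisfies both exactly when $b_v\neq b_{v'}$. □

We call systems of the second kind *far*. By adding unused variables, we always assume that $\nu$ is a power of 16 and is larger than any prescribed constant.

### 2.3 Probabilistic techniques

To treat the $l_0$-norm, the $l_1$-norm and the approximation error together, we use the Huber function

$$h(t):=\begin{cases}t^2&\text{if }|t|\le1,\\ 2|t|-1&\text{if }|t|>1,\end{cases}\qquad\quad \Phi(\mathcal B):=\sum_{r_1,\dots,r_k}h(b_{r_1\dots r_k}).$$

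The function $h$ is convex and differentiable, and

$$h(t)\le\min\{t^2,2|t|\},\qquad |h'(t)|\le2\min\{1,|t|\}.\tag{3}$$

The function $t\mapsto h(\sqrt t)$ is concave and vanishes at $0$. Hence

$$h\Big(\sqrt{\textstyle\sum_j w_jz_j^2}\Big)\ge\sum_j w_jh(z_j)\quad\text{whenever } w_j\ge0 \text{ and } \sum_jw_j\le1.\tag{4}$$

The same inequality holds with $|\cdot|$ in place of $h$.

The next lemma is proved in Appendix A. Its first two parts are forms of the fourth moment method [2], and the third follows from Talagrand's inequality [21]. All random variables in this article take finitely many values.

**Lemma 2.2**

(i) *Let $\beta,K>0$. If $\mathbb EZ^2\le2$, $\mathbb E\tilde Z^4\le K$ and $\mathbb EZ\tilde Z\ge\beta$, then $\Pr[|Z|\ge\eta]\ge\eta$ for $\eta=\min\{1,\beta^4/(81K)\}$.*

(ii) *If the $Y_j$ are independent and symmetric, then $\mathbb Eh(\sum_jY_j)\ge\frac1{24}\mathbb Eh\big((\sum_jY_j^2)^{1/2}\big)$.*

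(iii) *Let $X$ be a tuple of independent random vectors, each of norm at most $B$. If $f$ is convex, differentiable and $M$-Lipschitz in the Euclidean norm, then for all real $t_0$ and all $t>0$,*

$$\Pr[f(X)\le t_0]\,\Pr[f(X)\ge t_0+t]\le\exp\big(-t^2/(16B^2M^2)\big).$$

## 3 Random matrices with three sparsifying bases

In this section we turn one link into a random matrix. The three bases and the matrices $W_\omega$ below are classical objects from the theory of the real Clifford group and mutually unbiased bases [4]. We verify the facts that we need.

### 3.1 The construction

Let $d=16^t$ with $t\ge1$, and index the standard basis $(\mathbf e_z)$ of $\mathbb R^d$ by $E=\mathbb F_2^{4t}$. Put

$$Q(z):=\sum_{i=1}^{2t} z_{2i-1}z_{2i},\qquad [z,z']:=Q(z+z')+Q(z)+Q(z').$$

Then $[\cdot,\cdot]$ is a nondegenerate alternating bilinear form. Let $\mathrm{Sp}(E)$ be the group of linear maps that preserve it. Define

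$$H:=d^{-1/2}\big((-1)^{[z,z']}\big)_{z,z'},\qquad \Delta:=\operatorname{diag}\big((-1)^{Q(z)}\big),\qquad R:=\Delta H .$$

Both $H$ and $\Delta$ are symmetric and orthogonal. Since $\sum_z(-1)^{Q(z)}=\sqrt d$,

$$(H\Delta H)_{zz'}=\frac1d\sum_{w\in E}(-1)^{Q(w)+[z+z',w]}=d^{-1/2}(-1)^{Q(z+z')}=(\Delta H\Delta)_{zz'} .$$

It follows that $R^3=I$. All entries of $R$ and of $R^2=R^{\mathsf T}$ are $\pm d^{-1/2}$. Our three bases are the columns of $R^a$ for $a\in\mathbb Z_3$.

Splitting the coordinates of $E$ into two halves gives the Kronecker product $R=R_*\otimes R_*$. Here $R_*$ is the matrix of size $\sqrt d$ built in the same way on $\mathbb F_2^{2t}$, so $R_*^3=I$. For $c\in\mathbb Z_3$, $\omega=(\xi,\zeta)\in E^2$ and $g\in\mathrm{Sp}(E)$, define orthogonal matrices by

$$C_c:=R_*^{c+1}\otimes R_*^{c+2},\qquad W_\omega\mathbf e_z:=(-1)^{[\zeta,z]}\mathbf e_{z+\xi},\qquad P_g\mathbf e_z:=\mathbf e_{gz}.$$

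Direct calculation gives $HW_{(\xi,\zeta)}H=\pm W_{(\zeta,\xi)}$ and $\Delta W_{(\xi,\zeta)}\Delta=\pm W_{(\xi,\xi+\zeta)}$. Write $g\omega=(g\xi,g\zeta)$ and $\rho(\xi,\zeta)=(\zeta,\xi+\zeta)$. Then

$$P_gW_\omega P_g^{\mathsf T}=W_{g\omega},\qquad RW_\omega R^{\mathsf T}=\pm W_{\rho\omega},\qquad C_cW_\omega C_c^{\mathsf T}=\pm W_{\sigma_c\omega},\tag{5}$$

where $\sigma_c$ acts as $\rho^{c+1}$ on the first halves of $\xi$ and $\zeta$, and as $\rho^{c+2}$ on their second halves.

The map $\rho$ commutes with every $g$. It sends $\Lambda_a$ to $\Lambda_{a+1}$, where

$$\Lambda_0:=\{(0,z):z\in E\},\quad\Lambda_1:=\{(z,z):z\in E\},\quad\Lambda_2:=\{(z,0):z\in E\}.$$

Any two of these subspaces meet only in $0$. Considering the two halves separately, we get

$$|\Lambda_a\cap\sigma_c\Lambda_b|=\begin{cases}1&\text{if }a-b=c,\\ \sqrt d&\text{if }a-b\ne c.\end{cases}\tag{6}$$

By Witt's extension theorem [22], $\mathrm{Sp}(E)$ has six orbits on $E^2$. They are $\{0\}$, the three sets $\Lambda_a\setminus\{0\}$, and the two sets of linearly independent pairs with a given value of $[\xi,\zeta]$. The last two have sizes $(d-1)(d/2-2)$ and $(d-1)d/2$. Both sizes are at least $d^2/4$, and we call these two orbits *large*.

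The group $\mathrm{Sp}(E)$ has superpolynomial size, so we replace it by a short list. The following lemma is proved in Appendix B.

**Lemma 3.1** *In deterministic time polynomial in $d$, one can compute a list $\mathcal G$ of $d^6$ elements of $\mathrm{Sp}(E)$, with repetitions allowed, such that a uniformly random member $g$ satisfies $\Pr[g\omega=\omega']\le2/|O|$ for every orbit $O\subset E^2$ and all $\omega,\omega'\in O$.*

For $c\in\mathbb Z_3$, let $\mu_c$ be the distribution of

$$G=\sqrt d\;W_\omega P_gC_cP_{g'},\tag{7}$$

where $\omega\in E^2$ and $g,g'\in\mathcal G$ are independent and uniform. For a forbidden set $F$, let $\mu_F$ be the distribution obtained by first drawing $c$ uniformly from $F$. Every matrix (7) has norm $d$ and spectral norm $\sqrt d$. Its entries lie in $\{0,\pm1,\pm d^{1/4}\}\subset\mathbb Z$.

**Proposition 3.2** (Sparsity) *If $a-b\ne c$, then every matrix (7) satisfies $\|R^{-a}GR^b\|_0=d^{3/2}$.*

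*Proof* By (5), $R^{-a}W_\omega R^a$ is a signed permutation matrix. Also by (5), conjugation by $R^{-a}P_gR^a$ sends $W_{(0,z)}$ to $\pm W_{(0,gz)}$. The matrices $W_{(0,z)}$ span the diagonal matrices, and an orthogonal matrix that normalizes the diagonal matrices is a signed permutation matrix. So $R^{-a}P_gR^a$ is a signed permutation matrix, and likewise $R^{-b}P_{g'}R^b$.

Therefore $R^{-a}GR^b$ has as many nonzero entries as

$$R^{-a}C_cR^b=R_*^{c+1+b-a}\otimes R_*^{c+2+b-a}.$$

Exactly one exponent is zero modulo 3. That factor has $\sqrt d$ nonzero entries, and the other has $d$. □

### 3.2 Moments

The next proposition shows that the three bases are the only possible source of a large fourth moment.

**Proposition 3.3** (Moments) *Let $G\sim\mu_c$. For all $\mathbf x,\mathbf y,\mathbf x',\mathbf y'\in\mathbb R^d$,*

$$\mathbb E(\mathbf x^{\mathsf T}G\mathbf y)(\mathbf x'^{\mathsf T}G\mathbf y')=\langle\mathbf x,\mathbf x'\rangle\langle\mathbf y,\mathbf y'\rangle,\tag{8}$$

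$$\mathbb E(\mathbf x^{\mathsf T}G\mathbf y)^4\le17\|\mathbf x\|^4\|\mathbf y\|^4+5\sqrt d\sum_{a-b\ne c}\|R^{-a}\mathbf x\|_4^4\,\|R^{-b}\mathbf y\|_4^4 .\tag{9}$$

*Proof* The matrices $W_\tau/\sqrt d$, $\tau\in E^2$, form an orthonormal basis of $\mathbb R^{d\times d}$. For $\omega=(\xi,\zeta)$ and $\tau=(\xi',\zeta')$,

$$W_\omega W_\tau W_\omega^{\mathsf T}=\chi_\tau(\omega)W_\tau,\qquad\chi_\tau(\omega):=(-1)^{[\xi,\zeta']+[\xi',\zeta]}.$$

The $\chi_\tau$ are the distinct characters of $E^2$. Hence $\mathbb E_\omega W_\omega XW_\omega^{\mathsf T}=(\operatorname{tr}X/d)I$ for every matrix $X$. Taking $X=M\mathbf y\mathbf y'^{\mathsf T}M^{\mathsf T}$ with $M=P_gC_cP_{g'}$ gives (8).

For (9), put $\psi_{\mathbf x}(\tau):=(\mathbf x^{\mathsf T}W_\tau\mathbf x)^2/d$. This is the characteristic distribution used in the study of stabilizer states [10]. By Parseval's identity and (5),

$$\sum_\tau\psi_{\mathbf x}(\tau)=\|\mathbf x\|^4,\qquad\psi_{\mathbf x}(0)=\frac{\|\mathbf x\|^4}d,\qquad\sum_{\tau\in\Lambda_a}\psi_{\mathbf x}(\tau)=\|R^{-a}\mathbf x\|_4^4 .\tag{10}$$

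Indeed, for $a=0$ the last sum is $\frac1d\sum_\zeta(\sum_z(-1)^{[\zeta,z]}x_z^2)^2=\sum_zx_z^4$, and the other cases follow by conjugating with $R$.

Expanding $\mathbf y\mathbf y^{\mathsf T}$ in the basis $W_\tau$ gives

$$(\mathbf x^{\mathsf T}W_\omega\mathbf y)^2=\frac1d\sum_\tau\chi_\tau(\omega)(\mathbf x^{\mathsf T}W_\tau\mathbf x)(\mathbf y^{\mathsf T}W_\tau\mathbf y).$$

Thus $\mathbb E_\omega(\mathbf x^{\mathsf T}W_\omega\mathbf y)^4=\sum_\tau\psi_{\mathbf x}(\tau)\psi_{\mathbf y}(\tau)$. Replace $\mathbf y$ by $M\mathbf y$. Since $\psi_{M\mathbf y}(g\sigma_cg'\tau')=\psi_{\mathbf y}(\tau')$ by (5), we obtain

$$\mathbb E(\mathbf x^{\mathsf T}G\mathbf y)^4=d^2\sum_{\tau,\tau'}\psi_{\mathbf x}(\tau)\psi_{\mathbf y}(\tau')\Pr[g\sigma_cg'\tau'=\tau].\tag{11}$$

The term $\tau=\tau'=0$ contributes $\|\mathbf x\|^4\|\mathbf y\|^4$. Terms in which exactly one of $\tau,\tau'$ is zero vanish. For the remaining terms, let $O$ and $O'$ be the orbits of $\tau$ and $\tau'$. Conditioning on $g'\tau'$ and applying Lemma 3.1 twice gives

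$$\Pr[g\sigma_cg'\tau'=\tau]\le\frac{4|O\cap\sigma_cO'|}{|O|\,|O'|}.$$

If either orbit is large, this is at most $16/d^2$. All such terms together contribute at most $16\|\mathbf x\|^4\|\mathbf y\|^4$ to (11).

Otherwise $O=\Lambda_a\setminus\{0\}$ and $O'=\Lambda_b\setminus\{0\}$. By (6), the probability is zero if $a-b=c$, and it is at most $4\sqrt d/(d-1)^2\le5d^{-3/2}$ if $a-b\neq c$. Summing with (10) proves (9). □

### 3.3 A coloring of the sphere

A unit vector can have large coordinates in all three bases, so (9) need not bound its fourth moment by a constant. We apply (9) to a correlated vector that has large coordinates in at most one basis. It is found by thresholding, using the incoherence of the bases in the spirit of [7].

**Lemma 3.4** *To every unit vector $\mathbf x\in\mathbb R^d$ one can assign a color $\operatorname{col}(\mathbf x)\in\mathbb Z_3$ and a vector $\tilde{\mathbf x}$ such that*

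$$\|\tilde{\mathbf x}\|\le1,\qquad\langle\mathbf x,\tilde{\mathbf x}\rangle\ge\tfrac16,\qquad\|R^{-b}\tilde{\mathbf x}\|_4^4\le d^{-1/2}\ \text{ for }b\ne\operatorname{col}(\mathbf x).$$

*Proof* Let $\theta=d^{-1/4}$. For $a=1,2$, define $\mathbf x_a$ so that $R^{-a}\mathbf x_a$ is obtained from $R^{-a}\mathbf x$ by setting to zero all entries of modulus at most $\theta$. Then $\mathbf x_a$ and $\mathbf x-\mathbf x_a$ have norm at most $1$, and

$$\|R^{-a}(\mathbf x-\mathbf x_a)\|_\infty\le\theta,\qquad\|R^{-a}\mathbf x_a\|_1\le1/\theta .$$

For $b\ne a$ the entries of $R^{a-b}$ are $\pm\theta^2$, so $\|R^{-b}\mathbf x_a\|_\infty\le\theta$.

Put $\mathbf x_0=\mathbf x-\mathbf x_1-\mathbf x_2$. By the triangle inequality, all three vectors satisfy $\|\mathbf x_a\|\le2$ and $\|R^{-b}\mathbf x_a\|_\infty\le2\theta$ for $b\ne a$. Their sum is $\mathbf x$, so $\langle\mathbf x,\mathbf x_a\rangle\ge1/3$ for some $a$. Choose such an $a$ as $\operatorname{col}(\mathbf x)$, and let $\tilde{\mathbf x}=\mathbf x_a/2$. The last claim follows from $\|\mathbf v\|_4^4\le\|\mathbf v\|_\infty^2\|\mathbf v\|^2$. □

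**Proposition 3.5** (Density) *Let $\mathbf x,\mathbf y$ be unit vectors, and let $c=\operatorname{col}(\mathbf x)-\operatorname{col}(\mathbf y)$. For $G\sim\mu_c$,*

$$\mathbb E(\mathbf x^{\mathsf T}G\mathbf y)(\tilde{\mathbf x}^{\mathsf T}G\tilde{\mathbf y})\ge\tfrac1{36},\qquad\mathbb E(\tilde{\mathbf x}^{\mathsf T}G\tilde{\mathbf y})^4\le47.\tag{12}$$

*Consequently, there is an absolute constant $\eta_0\in(0,1)$ such that, for every forbidden set $F$ containing $c$,*

$$\Pr_{G\sim\mu_F}\big[|\mathbf x^{\mathsf T}G\mathbf y|\ge\eta_0\big]\ge\eta_0.\tag{13}$$

*Proof* The first inequality follows from (8) and Lemma 3.4. Each of the six pairs $(a,b)$ with $a-b\ne c$ has $a\ne\operatorname{col}(\mathbf x)$ or $b\ne\operatorname{col}(\mathbf y)$. So, when (9) is applied to $\tilde{\mathbf x}$ and $\tilde{\mathbf y}$, each summand is at most $d^{-1/2}$. The total is at most $17+30=47$.

By (8), $\mathbb E(\mathbf x^{\mathsf T}G\mathbf y)^2=1$, so Lemma 2.2(i) applies under $\mu_c$. Finally, $\mu_F$ selects $c$ with probability at least $1/2$. □

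## 4 The randomized reduction

We now place independent copies of the matrices of Sect. 3 into one tensor. The number of copies will be much larger than the dimension of $\mathbb O(n)^k$. This is possible because $k\ge3$, and it lets us control all choices of bases at once.

### 4.1 The algorithm

Let a link system of size $\nu$ and an integer $D$ be given. Divide $\nu Dd$ coordinates into $\nu D$ *cells* of size $d$, and give $D$ cells to each $u\in[\nu]$. A pair of cells $(i,j)$ is *linked* if $i$ belongs to $u$, $j$ belongs to $v$, and $(u,v)\in L$. In that case we put $F_{ij}:=F_{uv}$. The set $\hat L$ of linked pairs has $|L|D^2$ elements.

**Algorithm 4.1** *Randomized reduction*

The constants are $k\ge3$, $\epsilon\in(0,1)$ and $p=\lfloor k/2\rfloor$. The input is a link system whose size $\nu$ is a sufficiently large power of 16.

*Step 0:* Set $n=\nu^{\lceil4k/\epsilon\rceil}$. Let $d$ be the largest power of 16 such that

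$$d^{2p}\le n^{k-2}\nu^{-4p-1},\tag{14}$$

and set $D=n/(\nu d)$. Divide each of the first $2p$ modes into cells.

*Step 1:* Form all *blocks* $s=(s_1,\dots,s_k)$ with $(s_{2q-1},s_{2q})\in\hat L$ for every $q\in[p]$. If $k$ is odd, $s_k$ ranges over the single coordinates in $[n]$.

*Step 2:* Independently for all blocks $s$ and all $q\in[p]$, draw a uniform sign $\varepsilon_s$ and a matrix $G_{s,q}\sim\mu_F$, where $F=F_{s_{2q-1}s_{2q}}$.

*Step 3:* Output the tensor $\mathcal A\in\otimes^k\mathbb R^n$ that equals the outer product $\varepsilon_s\,G_{s,1}\otimes\cdots\otimes G_{s,p}$ on each block $s$ and is zero elsewhere.

Since $n\ge\nu^{4k}$ and $1\le k-2\le2p$, we have $\nu\le d\le n/\nu^2$, so $D$ is an integer. The algorithm runs in polynomial time, and the entries of $\mathcal A$ are integers of modulus at most $n^k$. Every block has norm $d^p$. Hence $S:=\|\mathcal A\|^2$ does not depend on the random choices, and

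$$S=(|L|D^2d^2)^p\,n^{k-2p},\qquad \nu^{-2p}n^k\le S\le n^k.\tag{15}$$

**Theorem 4.2** (Hardness of Compression) *For every $k\ge3$ there is $\delta_k>0$ such that, for every $\epsilon\in(0,1)$ and all sufficiently large $\nu$, the output of Algorithm 4.1 has the following properties.*

(i) *If the link system is satisfiable, then always*

$$\operatorname{rank}_{\rm SO}(\mathcal A)\le n^{(3k+2)/4+\epsilon},\qquad\operatorname{val}_1(\mathcal A)\le n^{-(k-2)/8+\epsilon}S.$$

(ii) *If the link system is far, then with probability at least $1-e^{-n^2}$ we have $\operatorname{val}_1(\mathcal A)\ge\delta_kS$ and*

$$\|\mathcal A-\mathcal A'\|\ge\delta_k\|\mathcal A\|\quad\text{for all }\mathcal A'\in\otimes^k\mathbb R^n\text{ with }\operatorname{rank}_{\rm SO}(\mathcal A')\le n^{k-\epsilon}.$$

### 4.2 Analysis

The factor matrices need not respect the cells. For $U^{(q)}\in\mathbb O(n)$, write the restriction of row $r$ to cell $i$ as $(\alpha^{(q)}_{ri})^{1/2}\,\mathbf x^{(q)}_{ri}$. Here $\alpha^{(q)}_{ri}\ge0$, and $\mathbf x^{(q)}_{ri}\in\mathbb R^d$ is a unit vector, chosen arbitrarily if the restriction is zero. The rows and columns of $U^{(q)}$ have unit length, so

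$$\sum_i\alpha^{(q)}_{ri}\le1,\qquad\sum_r\alpha^{(q)}_{ri}=d.\tag{16}$$

Set $\kappa:=(\gamma\eta_0^3)^p/96$. This constant depends only on $k$.

**Proposition 4.3** (Fixed Bases) *If the link system is far, then $\mathbb E\,\Phi(\mathbb U\cdot\mathcal A)\ge4\kappa S$ for every fixed $\mathbb U\in\mathbb O(n)^k$.*

*Proof* If $k$ is odd, put $\alpha^{(k)}_{rl}:=(U^{(k)}_{rl})^2$. For $\mathbf r\in[n]^k$ and a block $s$, define

$$w_{\mathbf rs}:=\prod_{q=1}^k\alpha^{(q)}_{r_qs_q},\qquad Z_{\mathbf rs}:=\prod_{q=1}^p\big(\mathbf x^{(2q-1)}_{r_{2q-1}s_{2q-1}}\big)^{\mathsf T}G_{s,q}\,\mathbf x^{(2q)}_{r_{2q}s_{2q}} .$$

The entry $(\mathbb U\cdot\mathcal A)_{\mathbf r}$ is a sum over the blocks of independent symmetric variables whose squares are $w_{\mathbf rs}Z_{\mathbf rs}^2$. Also $\sum_sw_{\mathbf rs}\le1$. Lemma 2.2(ii) and (4) give

$$\mathbb E\,h\big((\mathbb U\cdot\mathcal A)_{\mathbf r}\big)\ge\frac1{24}\sum_sw_{\mathbf rs}\,\mathbb Eh(Z_{\mathbf rs}).\tag{17}$$

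Say that unit vectors $\mathbf x,\mathbf y$ *clash* on $(i,j)\in\hat L$ if $\operatorname{col}(\mathbf x)-\operatorname{col}(\mathbf y)\in F_{ij}$. Suppose that all $p$ pairs of vectors in $Z_{\mathbf rs}$ clash on their pairs of cells. By (13) and independence, $|Z_{\mathbf rs}|\ge\eta_0^p$ with probability at least $\eta_0^p$. Hence $\mathbb Eh(Z_{\mathbf rs})\ge\eta_0^{3p}$.

Keep only these terms in (17) and sum over $\mathbf r$. The sum factorizes over the pairs of modes, and we get

$$\mathbb E\,\Phi(\mathbb U\cdot\mathcal A)\ge\frac{\eta_0^{3p}}{24}\,n^{k-2p}\prod_{q=1}^p\Sigma_q,\tag{18}$$

where

$$\Sigma_q:=\sum_{(i,j)\in\hat L}\ \sum_{r,r'}\alpha^{(2q-1)}_{ri}\alpha^{(2q)}_{r'j}\,\mathbf 1\big[\mathbf x^{(2q-1)}_{ri},\mathbf x^{(2q)}_{r'j}\text{ clash on }(i,j)\big].$$

To bound $\Sigma_q$, define a random assignment. For each left variable $u$, choose one of its cells $i$ uniformly, then choose a row $r$ with probability $\alpha^{(2q-1)}_{ri}/d$, and set $a_u=\operatorname{col}(\mathbf x^{(2q-1)}_{ri})$. This is well defined by (16). Independently, do the same for the right variables using $U^{(2q)}$.

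The expected number of violated links is exactly $\Sigma_q/(Dd)^2$. The system is far, so $\Sigma_q\ge\gamma|L|D^2d^2$. Now (15) and (18) give the result. □

**Proposition 4.4** (All Bases) *If the link system is far and $\nu$ is sufficiently large in terms of $k$, then with probability at least $1-e^{-n^2}$,*

$$\Phi(\mathbb U\cdot\mathcal A)\ge\kappa S\quad\text{for all }\mathbb U\in\mathbb O(n)^k.\tag{19}$$

*Proof* First fix $\mathbb U$, and let $f=\Phi(\mathbb U\cdot\mathcal A)$. By (3), $0\le f\le S$. Proposition 4.3 then implies $\Pr[f\ge3\kappa S]\ge\kappa$.

As a function of the independent blocks, $f$ is convex and differentiable, and it is $2n^{k/2}$-Lipschitz by (3). Each block has norm $d^p$. Lemma 2.2(iii), (14) and (15) give

$$\Pr[f\le2\kappa S]\le\frac1\kappa\exp\Big(-\frac{\kappa^2S^2}{64\,d^{2p}n^k}\Big)\le\frac1\kappa\exp\Big(-\frac{\kappa^2\nu n^2}{64}\Big).$$

Let $\delta=\kappa/(2k)$. By the usual comparison of volumes in $\mathbb R^{n\times n}$, the group $\mathbb O(n)$ contains a $\delta$-net for the spectral norm with at most $(3/\delta)^{n^2}$ elements. The probability that some $k$-tuple from this net has $f\le2\kappa S$ is at most

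$$\kappa^{-1}(6k/\kappa)^{kn^2}\exp(-\kappa^2\nu n^2/64).$$

This is at most $e^{-n^2}$ for large $\nu$.

For any $\mathbb U\in\mathbb O(n)^k$, changing one factor at a time gives a tuple $\mathbb U'$ from the net with $\|\mathbb U\cdot\mathcal A-\mathbb U'\cdot\mathcal A\|\le k\delta\sqrt S$. By (3), $\Phi$ is $2\sqrt S$-Lipschitz on the ball of radius $\sqrt S$. The two values of $\Phi$ therefore differ by at most $2k\delta S=\kappa S$, which proves (19). □

*Proof of Theorem 4.2* (i) Take a satisfying assignment. For each $q\in[p]$, let $U^{(2q-1)}$ be block diagonal with $R^{-a_u}$ on the cells of $u$. Let $U^{(2q)}$ be block diagonal with $R^{-b_v}$ on the cells of $v$. If $k$ is odd, let $U^{(k)}=I$.

Each factor $G_{s,q}$ is transformed into $R^{-a_u}G_{s,q}R^{b_v}$, where $(u,v)$ is its link. By Proposition 3.2, each transformed block has $d^{3p/2}$ nonzero entries. There are $S/d^{2p}$ blocks, so (1) and (2) give

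$$\operatorname{rank}_{\rm SO}(\mathcal A)\le Sd^{-p/2},\qquad\operatorname{val}_1(\mathcal A)\le Sd^{-p/4}.$$

By the maximality of $d$ in (14),

$$d^{p/2}\ge16^{-p/2}\,n^{(k-2)/4}\nu^{-p-1/4}\ge n^{(k-2)/4}\nu^{-k}\ge n^{(k-2)/4-\epsilon}.$$

Together with $S\le n^k$, this proves (i).

(ii) Assume (19), and put $\delta_k=\kappa/2$. Since $h(t)\le2|t|$, we have $\operatorname{val}_1(\mathcal A)\ge\delta_kS$.

Let $\operatorname{rank}_{\rm SO}(\mathcal A')\le n^{k-\epsilon}$. Choose $\mathbb U\in\mathbb O(n)^k$ such that the support $\Omega$ of $\mathbb U\cdot\mathcal A'$ has at most $n^{k-\epsilon}$ elements. By (15) and $n^\epsilon\ge\nu^{4k}$, we have $|\Omega|\le\nu^{-3k}S$. Use $h(t)\le2|t|$ on $\Omega$ and $h(t)\le t^2$ outside $\Omega$. This gives

$$\kappa S\le\Phi(\mathbb U\cdot\mathcal A)\le2\sqrt{|\Omega|S}+\|\mathcal A-\mathcal A'\|^2 .$$

For large $\nu$ the first term on the right is at most $\kappa S/2$. Hence $\|\mathcal A-\mathcal A'\|^2\ge\delta_kS\ge\delta_k^2S$. □

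**Corollary 4.5** *Fix $k\ge3$ and $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm performs any of the following tasks with success probability at least $2/3$ on every nonzero integer tensor $\mathcal A\in\otimes^k\mathbb R^n$.*

(a) *Approximate $\operatorname{rank}_{\rm SO}(\mathcal A)$ within a factor $n^{(k-2)/4-\epsilon}$.*

(b) *Approximate $\operatorname{val}_1(\mathcal A)$ within a factor $n^{(k-2)/8-\epsilon}$.*

(c) *Whenever $\operatorname{rank}_{\rm SO}(\mathcal A)\le n^{(3k+2)/4+\epsilon}$, find rational $\mathbb U\in\mathbb O(n)^k$ and a rational tensor $\mathcal B$ with $\|\mathcal B\|_0\le n^{k-\epsilon}$ and $\|\mathbb U\cdot\mathcal A-\mathcal B\|<\delta_k\|\mathcal A\|$.*

*Proof* For (a) and (b), apply Theorem 4.2 with $\epsilon/3$. For large $\nu$, the gap between its two cases exceeds the stated factor. For (c), apply it with $\epsilon$. A proposed output can be checked in polynomial time, and under the conclusion of (ii) no valid output exists. In each case we obtain a bounded error polynomial time algorithm for the NP-hard problem of Lemma 2.1. □

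## 5 The deterministic reduction

We now remove the randomness, at the price of a smaller exponent. Each linked pair receives its own slice of a third order tensor. The independent choices are replaced by products in a finite field, following the two-source extractor idea of Chor and Goldreich [5].

### 5.1 The algorithm

Let $m=2d^{14}$, which is a power of two. The distribution $\mu_F$ comes from a list of $m$ equally likely outcomes $(c,\omega,g,g')$, in which each outcome is listed twice if $|F|=1$. Index the list by $o\in\mathbb F_2^{\log_2m}$. Write $c_F(o)$ and $G_F(o)$ for the corresponding value of $c$ and the matrix (7).

**Algorithm 5.1** *Deterministic reduction*

The input is a link system whose size $\nu$ is a power of 16.

*Step 0:* Set $d=\nu$, $D=2^{24}d^{32}$ and $n=\nu^2D^2$. Fix an $\mathbb F_2$-linear surjection $\lambda:\mathbb F_D\to\mathbb F_2^{\log_2m}$.

*Step 1:* In modes 1 and 2, divide the first $\nu Dd$ coordinates into cells. Identify the cells of each variable with the elements of the field $\mathbb F_D$.

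*Step 2:* Give each $(i,j)\in\hat L$ its own coordinate in mode 3. In the corresponding slice, place $G_{ij}:=G_{F_{ij}}(\lambda(i\cdot j))$ on the pair of cells $(i,j)$.

*Step 3:* Set all other entries to zero and output $\mathcal A\in\otimes^3\mathbb R^n$.

The algorithm runs in polynomial time. Its output has integer entries and squared norm $S=|\hat L|d^2$.

**Theorem 5.2** (NP-Hardness of Approximation) *There is an absolute constant $c_0>0$ such that, for every fixed $k\ge3$, each of $\operatorname{rank}_{\rm SO}$, $\operatorname{val}_1$ and $\operatorname{sp}$ is NP-hard to approximate within a factor $n^{c_0k}$ on integer tensors in $\otimes^k\mathbb R^n$.*

### 5.2 Analysis

**Proposition 5.3** *There is an absolute constant $\eta_1\in(0,1)$ with the following property. If the link system is far, then for any unit vectors $\mathbf x_i,\mathbf y_j\in\mathbb R^d$ indexed by the cells, at least $\eta_1\gamma|\hat L|$ linked pairs satisfy $|\mathbf x_i^{\mathsf T}G_{ij}\mathbf y_j|\ge\eta_1$.*

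*Proof* Let $a_u$ be a most frequent color of the vectors $\mathbf x_i$ on the cells of $u$, and define $b_v$ from the $\mathbf y_j$ in the same way. This assignment violates at least $\gamma|L|$ links. It suffices to show that, for each violated link $(u,v)$, at least a fraction $\eta_1$ of its $D^2$ pairs of cells has the required property.

Fix such a link, and put $F=F_{uv}$ and $c=a_u-b_v\in F$. Let $\mathbf x_i'=\tilde{\mathbf x}_i$ if $\operatorname{col}(\mathbf x_i)=a_u$, and let $\mathbf x_i'=0$ otherwise. Define $\mathbf y_j'$ likewise, using $b_v$. Consider the following functions of $(i,j,o)$:

$$Z=\mathbf x_i^{\mathsf T}G_F(o)\mathbf y_j,\qquad\tilde Z=\mathbf 1[c_F(o)=c]\;\mathbf x_i'^{\mathsf T}G_F(o)\mathbf y_j' .$$

If $i,j,o$ are independent and uniform, then (8) and (12) give

$$\mathbb EZ^2=1,\qquad\mathbb EZ\tilde Z\ge\frac19\cdot\frac12\cdot\frac1{36}=\frac1{648},\qquad\mathbb E\tilde Z^4\le47.\tag{20}$$

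We compare this with the distribution in which $i,j$ are independent and uniform and $o=\lambda(i\cdot j)$. For fixed $o$, define a $D\times D$ matrix by

$$N_o(i,j):=\mathbf 1[\lambda(i\cdot j)=o]-\frac1m=\frac1m\sum_{\chi\ne1}\chi(o)\,\chi(\lambda(i\cdot j)),$$

where $\chi$ runs over the nontrivial characters of $\mathbb F_2^{\log_2m}$. Each $\chi\circ\lambda$ is a nontrivial additive character of $\mathbb F_D$. Hence $(\chi(\lambda(i\cdot j)))_{i,j}$ is a Hadamard matrix, and $N_o$ has spectral norm at most $\sqrt D$.

For fixed $o$, each of $Z^2$, $Z\tilde Z$ and $\tilde Z^4$ has the form $\langle\mathbf f_i,\mathbf g_j\rangle$ with $\|\mathbf f_i\|\le d^2$ and $\|\mathbf g_j\|\le1$. For example, for $\tilde Z^4$ take $\mathbf f_i=\mathbf 1[c_F(o)=c]\,(G_F(o)^{\mathsf T}\mathbf x'_i)^{\otimes4}$ and $\mathbf g_j=(\mathbf y_j')^{\otimes4}$. It follows that

$$\Big|\frac1{D^2}\sum_{i,j}N_o(i,j)\langle\mathbf f_i,\mathbf g_j\rangle\Big|\le\frac{d^2}{\sqrt D}.$$

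Summing over $o$, each expectation in (20) changes by at most $md^2/\sqrt D=2^{-11}$. Under the second distribution we therefore have $\mathbb EZ^2\le2$, $\mathbb EZ\tilde Z\ge10^{-3}$ and $\mathbb E\tilde Z^4\le48$. Lemma 2.2(i) completes the proof. □

*Proof of Theorem 5.2* First let $k=3$, and let $\mathcal A$ be the output of Algorithm 5.1. If the system is satisfiable, use the block diagonal matrices from the proof of Theorem 4.2(i). Proposition 3.2 and (2) give

$$\operatorname{sp}(\mathcal A)\le\operatorname{rank}_{\rm SO}(\mathcal A)\le Sd^{-1/2},\qquad\operatorname{val}_1(\mathcal A)\le Sd^{-1/4}.\tag{21}$$

Now let the system be far, and let $\mathbb U\in\mathrm{GL}(n,\mathbb R)^3$. A nonzero term in the expansion of $\det U^{(1)}$ matches the columns with the rows. It gives each cell $i$ its own $d$ rows $r(i,1),\dots,r(i,d)$, each with a nonzero restriction to that cell. Define rows $r'(j,1),\dots,r'(j,d)$ of $U^{(2)}$ in the same way.

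For each $(l,l')\in[d]^2$, apply Proposition 5.3 to the normalized restrictions of the rows $r(i,l)$ and $r'(j,l')$. For at least $\eta_1\gamma|\hat L|$ pairs $(i,j)$, the mode 3 fiber of $(U^{(1)},U^{(2)},I)\cdot\mathcal A$ at $(r(i,l),r'(j,l'))$ has a nonzero entry in slice $(i,j)$. Different quadruples $(i,l,j,l')$ give different fibers, and a nonzero fiber stays nonzero under $U^{(3)}$. Hence

$$\operatorname{rank}_{\rm SO}(\mathcal A)\ge\operatorname{sp}(\mathcal A)\ge\eta_1\gamma S.\tag{22}$$

Next let $\mathbb U\in\mathbb O(n)^3$, and use the notation of (16). The $l_1$-norm of a mode 3 fiber is at least its Euclidean norm, which does not depend on $U^{(3)}$. Using (4) for the absolute value,

$$\begin{aligned}\|\mathbb U\cdot\mathcal A\|_1&\ge\sum_{r,r'}\Big(\sum_{(i,j)\in\hat L}\alpha^{(1)}_{ri}\alpha^{(2)}_{r'j}\big((\mathbf x^{(1)}_{ri})^{\mathsf T}G_{ij}\mathbf x^{(2)}_{r'j}\big)^2\Big)^{1/2}\\&\ge\sum_{(i,j)\in\hat L}\ \sum_{r,r'}\alpha^{(1)}_{ri}\alpha^{(2)}_{r'j}\big|(\mathbf x^{(1)}_{ri})^{\mathsf T}G_{ij}\mathbf x^{(2)}_{r'j}\big|=d^2\,\mathbb E\sum_{(i,j)\in\hat L}|\mathbf x_i^{\mathsf T}G_{ij}\mathbf y_j| .\end{aligned}$$

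In the last expression, $\mathbf x_i=\mathbf x^{(1)}_{ri}$ with probability $\alpha^{(1)}_{ri}/d$ and $\mathbf y_j=\mathbf x^{(2)}_{r'j}$ with probability $\alpha^{(2)}_{r'j}/d$, all independently. Proposition 5.3 applies to every outcome, so

$$\operatorname{val}_1(\mathcal A)\ge\eta_1^2\gamma S.\tag{23}$$

By (21)–(23), each of the three quantities has a gap of at least $\eta_1^2\gamma d^{1/4}$. Since $n=2^{48}d^{66}$, this exceeds $n^{1/265}$ for large $\nu$.

For general $k$, take the outer product of $\lfloor k/3\rfloor$ copies of $\mathcal A$ and $k-3\lfloor k/3\rfloor$ standard basis vectors. Both $\|\cdot\|_0$ and $\|\cdot\|_1$ are multiplicative under outer products, and the matrices acting on different factors are chosen separately. So all three quantities are multiplicative, and each equals $1$ on a standard basis vector. Since $\lfloor k/3\rfloor\ge k/5$, Lemma 2.1 gives the theorem with $c_0=1/1325$. □

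## 6 Conclusions

For every fixed order $k\ge3$, the best factor within which the strongly orthogonal rank can be approximated in polynomial time is $n^{\Theta(k)}$, unless $\mathrm P=\mathrm{NP}$. Polynomial inapproximability persists for the $l_1$-norm surrogate and for the sparsest core under nonorthogonal bases. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there are tensors that can be compressed by a polynomial factor, but for which an efficient algorithm saves less than a factor $n^\epsilon$, even with a small constant error. Under these assumptions, a polynomial time guarantee of near optimality for methods such as those of [14,15] requires some restriction on the input tensor.

Two questions remain open. The first is the exact exponent of approximability, which lies between $(k-2)/4$ and $k-1$ if $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The second concerns tensors whose strongly orthogonal rank is close to $n$, for which Theorem 4.2 does not exclude efficient compression.

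## Appendix A. Proof of Lemma 2.2

(i) Suppose that $\Pr[|Z|\ge\eta]<\eta$. Split the expectation according to this event and apply Hölder's inequality:

$$\beta\le\mathbb EZ\tilde Z\le\eta K^{1/4}+\sqrt2\,K^{1/4}\Pr[|Z|\ge\eta]^{1/4}<3(K\eta)^{1/4}\le\beta .$$

This is a contradiction.

(ii) Condition on all the $|Y_j|$, and put $Y=\sum_jY_j$ and $\sigma^2=\sum_jY_j^2$. The signs are independent and uniform, so $\mathbb EY^2=\sigma^2$ and $\mathbb EY^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr[Y^2\ge\sigma^2/2]\ge1/12$. By (4), $h(\sigma/\sqrt2)\ge h(\sigma)/2$. Thus the conditional expectation of $h(Y)$ is at least $h(\sigma)/24$.

(iii) For a subset $A$ of a product probability space, define

$$d_T(x,A):=\sup_{\alpha\ge0,\ \|\alpha\|\le1}\ \inf_{y\in A}\ \sum_{j:\,x_j\ne y_j}\alpha_j .$$

Talagrand's inequality [21, Sect. 4.1] states that $\Pr[X\in A]\Pr[d_T(X,A)\ge\tau]\le e^{-\tau^2/4}$ for all $\tau\ge0$. Take $A=\{f\le t_0\}$. If $f(x)\ge t_0+t$ and $y\in A$, convexity gives

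$$t\le\langle\nabla f(x),x-y\rangle\le2B\sum_{j:\,x_j\ne y_j}\|\nabla_jf(x)\|.$$

Choosing $\alpha_j=\|\nabla_jf(x)\|/M$ shows that $d_T(x,A)\ge t/(2BM)$, and the claim follows. □

## Appendix B. Proof of Lemma 3.1

We use the method of conditional expectations. Let $\pi(g)$ be the permutation matrix of $g$ on $E^2$, and let $\Pi$ be its average over $\mathrm{Sp}(E)$. The entry of $\Pi$ at two points of the same orbit $O$ is $1/|O|$. The matrix $\Pi$ is an orthogonal projection with $\pi(g)\Pi=\Pi$, so $\|\pi(g)-\Pi\|^2=\|I-\Pi\|^2\le d^2$.

We first show that, given a rational matrix $X$, one can find in polynomial time an element $g$ with

$$\langle\pi(g)-\Pi,X\rangle\le0.\tag{24}$$

The transvections $z\mapsto z+[z,w]w$, $w\in E$, generate $\mathrm{Sp}(E)$ [22]. Regard them as permutations of the $d$ points of $E$. In polynomial time, the Schreier–Sims algorithm [19] produces sets $T_1,\dots,T_b$, with $b\le d$ and $|T_l|\le d$, such that every group element is uniquely a product $t_1\cdots t_b$ with $t_l\in T_l$.

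If the $t_l$ are independent and uniform, the left side of (24) has mean zero. After fixing $t_1,\dots,t_l$, the conditional mean of $\pi(g)$ is

$$\pi(t_1)\cdots\pi(t_l)\prod_{l'>l}\Big(\frac1{|T_{l'}|}\sum_{t\in T_{l'}}\pi(t)\Big),$$

with the factors in increasing order of $l'$. This matrix is computable in polynomial time. Fixing the $t_l$ one at a time, without increasing the conditional mean of the left side, yields (24).

Now start with $X_0=0$. Choose $g_l$ satisfying (24) for $X=X_{l-1}$, and put $X_l=X_{l-1}+\pi(g_l)-\Pi$. Then $\|X_l\|^2\le\|X_{l-1}\|^2+d^2$. After $l=d^6$ steps, every entry of $X_l/l$ has modulus at most $d/\sqrt l=d^{-2}$. Since $d^{-2}\le1/|O|$ for every orbit $O$, the list $g_1,\dots,g_{d^6}$ has the required property. □
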